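# A Short Proof that the Polynomial Stein Discrepancy Detects Gaussian Moments

Claude

*Autonomous unpublished manuscript*

## Abstract

Srinivasan, Sutton, Drovandi and South showed that, for a Gaussian target, the polynomial Stein discrepancy (PSD) of order $r$ vanishes exactly when all moments up to order $r$ are correct. Their proof is an induction on moment tensors, and a shorter known route expands in Hermite polynomials. Both diagonalise the covariance matrix. This note gives a proof of a few lines that needs no induction, diagonalisation or special functions. It applies Stein's identity twice, once to the monomials and once to the square of a polynomial. The proof covers every dimension, order, mean and positive-definite covariance, and it makes no prior moment assumption on the approximating distribution. A small modification gives the same conclusion for Student-t targets under a diffusion Stein operator.

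## 1 Introduction

Stein discrepancies (Gorham and Mackey, 2015) compare an approximation $Q$ with a target $P$ using only the score of $P$. This makes them useful in Bayesian computation, where the normalising constant is usually unknown. The PSD of Srinivasan et al. (2024) uses polynomials of degree at most $r$ as test functions. Its interpretation rests on their Proposition 1, which says that for Gaussian $P$ the PSD is zero if and only if $P$ and $Q$ share their moments up to order $r$.

The original proof treats $r=1$ and $r=2$ separately and then inducts on $r$, solving a Kronecker-product system for the moment differences at each step. Related results appear elsewhere. In work on control variates, South et al. (2022, Lemma 3) had already shown that, for Gaussian $P$, the Stein-transformed polynomials of degree at most $r$ and the constants together span all polynomials of degree at most $r$. The proposition follows from this. For the first order Stein operator, Liu and Wang (2018) treat means and covariances, and Nguyen et al. (2026) treat polynomials without interaction terms.

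The shortest proof known to me is that of Wang (2026, Theorem 3.2), who shows that the Stein operator is a bijection on centred polynomials of bounded degree. After a change of coordinates, the operator is diagonal in the basis of Hermite products. That argument is brief because the work is done by the classical spectral theory of the Ornstein–Uhlenbeck operator.

The proposition does not need the spectrum. It needs only that the Stein operator annihilates no non-constant polynomial, and this follows from Stein's identity applied to a square. The ingredients of the resulting proof are classical:

- Writing a degree-preserving generator as a matrix on monomials is standard for polynomial processes (Cuchiero et al., 2012).
- Applying a generator to a square is the *carré du champ* argument (Bakry et al., 2014).
- Inverting an operator on polynomials by proving only injectivity is the device behind Fischer's decomposition and the polynomial Dirichlet problem (see Axler et al., 2004).

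The contribution here is the observation that these elementary steps prove the whole proposition. No result from the cited papers is assumed in the proofs.

Section 2 fixes notation. Section 3 states the results, and Section 4 compares the proof with earlier ones. Section 5 concludes. The complete proof of the main result is Appendix A, and Appendix B treats Student-t targets.

## 2 Background

Let $P$ have a smooth positive density $p$ on $\mathbb{R}^d$, let $Q$ be any Borel probability measure on $\mathbb{R}^d$, and fix an integer $r\geq 1$. In particular, $Q$ may be the empirical distribution of a sample. All norms are Euclidean.

### 2.1 Stein Operator

The second order Langevin–Stein operator is

$$
\mathcal{A}g=\Delta g+\nabla\log p\cdot\nabla g=\frac{1}{p}\,\nabla\cdot(p\,\nabla g). \tag{1}
$$

It acts on vectors of functions entry by entry. *Stein's identity* is the statement that $\mathbb{E}_P[\mathcal{A}g]=0$ for suitable $g$. The cases used below are proved in the appendices.

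### 2.2 Polynomial Stein Discrepancy

Let $\phi(x)$ be the column vector of the $J=\binom{d+r}{d}-1$ monomials $x^\alpha$ with $1\leq|\alpha|\leq r$. When $\mathcal{A}\phi$ is $Q$-integrable, the discrepancy of Srinivasan et al. (2024) is

$$
\mathrm{PSD}=\sup_{\|\beta\|\leq 1}\big|\mathbb{E}_Q[\mathcal{A}(\beta^\top\phi)]\big|=\big\|\mathbb{E}_Q[\mathcal{A}\phi]\big\|, \tag{2}
$$

where the second equality is the Cauchy–Schwarz inequality with its equality case.

Thus "$\mathrm{PSD}=0$" means that $\mathcal{A}\phi$ is $Q$-integrable with mean zero. Likewise, "the moments of $P$ and $Q$ match up to order $r$" means that $\phi-\mathbb{E}_P[\phi]$ is $Q$-integrable with mean zero.

## 3 Moment Detection

### 3.1 Formulation

The two conditions just defined concern two vectors of $J$ functions. For a Gaussian target, each vector is an invertible linear image of the other. The last sentence of the following statement is Proposition 1 of Srinivasan et al. (2024).

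**Proposition 1.** *Let $P=\mathcal{N}(\mu,\Sigma)$ with $\Sigma$ symmetric positive definite. There is an invertible $J\times J$ matrix $M$, depending only on $P$ and $r$, such that*

$$
\mathcal{A}\phi=M\big(\phi-\mathbb{E}_P[\phi]\big). \tag{3}
$$

*Consequently, $\mathrm{PSD}=0$ if and only if the moments of $P$ and $Q$ match up to order $r$.*

Appendix A contains the proof, which never computes $M$. As an illustration, for $P=\mathcal{N}(\mu,\sigma^2)$ on the line and $r=2$, identity (3) reads

$$
\begin{pmatrix}\mathcal{A}x\\ \mathcal{A}x^2\end{pmatrix}
=\frac{1}{\sigma^2}\begin{pmatrix}-1&0\\ 2\mu&-2\end{pmatrix}
\begin{pmatrix}x-\mu\\ x^2-\mu^2-\sigma^2\end{pmatrix}.
$$

### 3.2 Convergence of Moments

Identity (3) also describes small non-zero values of the PSD.

**Corollary 1.** *Let $P$ be as in Proposition 1. There are constants $0<c\leq C<\infty$, depending only on $P$ and $r$, such that every $Q$ with finite moments of order $r$ satisfies*

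$$
c\,\big\|\mathbb{E}_Q[\phi]-\mathbb{E}_P[\phi]\big\|\leq\mathrm{PSD}\leq C\,\big\|\mathbb{E}_Q[\phi]-\mathbb{E}_P[\phi]\big\|.
$$

*Along a sequence of such distributions, the PSD therefore tends to zero if and only if all moments up to order $r$ converge to those of $P$.*

*Proof.* By (2) and (3), $\mathrm{PSD}=\|M(\mathbb{E}_Q[\phi]-\mathbb{E}_P[\phi])\|$. Take $c$ and $C$ to be the smallest and largest singular values of $M$. ∎

### 3.3 Heavy-Tailed Targets

Srinivasan et al. (2024) suggest diffusion Stein operators (Gorham et al., 2019) as a way to extend the PSD to heavy tails. The same argument handles the multivariate Student-t distribution with $\nu$ degrees of freedom, location $\mu$ and symmetric positive-definite scale matrix $\Sigma$. Its density is

$$
p\propto w^{-(\nu+d)/2},\qquad w(x)=\nu+(x-\mu)^\top\Sigma^{-1}(x-\mu).
$$

In place of (1), use

$$
\mathcal{A}_w g=\frac{1}{p}\,\nabla\cdot(p\,w\,\nabla g)=w\,\Delta g-(\nu+d-2)\,\Sigma^{-1}(x-\mu)\cdot\nabla g. \tag{4}
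$$

For $d=1$ this is the generator of a Pearson diffusion, whose moment recursions are well known (Forman and Sørensen, 2008).

**Proposition 2.** *Let $P$ be this Student-t distribution with $\nu>r$, and define the PSD by (2) with $\mathcal{A}_w$ in place of $\mathcal{A}$. Then $\mathrm{PSD}=0$ if and only if the moments of $P$ and $Q$ match up to order $r$.*

Appendix B gives the proof. The condition $\nu>r$ cannot be weakened, since it is exactly the condition for $P$ to have moments of order $r$.

## 4 Comparison with Existing Proofs

All three proofs below use Stein's identity and the fact that the Gaussian score is affine. Stein's identity for polynomials is the case $Q=P$ of the proposition, so every proof must establish it in some form. The proofs differ in what else they need.

- **Induction (Srinivasan et al., 2024).** This needs base cases, an inductive step in Kronecker-product form and the spectral theorem for $\Sigma^{-1}$. The eigenbasis is then lifted to tensor powers to solve the system at each order.
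- **Hermite expansion (Wang, 2026).** This needs the spectral theorem for $\Sigma$ and the invariance of the problem under translations and rotations. It also needs the Hermite polynomials, their differential equation, and the fact that their products form an orthonormal basis of the polynomials of bounded degree.
- **Appendix A.** This needs the product rule and the fact that a square matrix with independent rows is invertible.

The third proof works in the original coordinates, so a correlated, non-centred Gaussian takes no more effort than a standard one. It also reaches cases that an orthogonal expansion cannot. In Proposition 2 with $r<\nu\leq 2r$, no polynomial of degree $r$ is square-integrable under $P$, so orthogonal polynomials of that degree do not exist.

The Hermite expansion does give more information in the Gaussian case, namely explicit eigenvalues and norm bounds for the inverse operator. The argument here does not evaluate the constants in Corollary 1.

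## 5 Conclusion

The PSD detects Gaussian moments for two reasons: the Stein operator does not raise polynomial degree, and the only polynomials it annihilates are constants. The second property holds for any smooth positive density on $\mathbb{R}^d$ that satisfies Stein's identity for all polynomials. Gaussianity is needed only for the first. For other targets, this suggests choosing a Stein operator that preserves degree, as (4) does for the Student-t family.

## Appendix A: Proof of Proposition 1

*Proof.* Every polynomial $f$ satisfies Stein's identity,

$$
\mathbb{E}_P[\mathcal{A}f]=\sum_{i=1}^d\int_{\mathbb{R}^d}\partial_i(p\,\partial_i f)\,dx=0, \tag{5}
$$

as one sees by integrating the $i$th term in $x_i$ first: a polynomial times $p$ is integrable and vanishes at infinity.

The score $\nabla\log p=-\Sigma^{-1}(x-\mu)$ is affine, so $\mathcal{A}$ does not raise degree. Hence $\mathcal{A}\phi=M\phi+b$ for some constant $J\times J$ matrix $M$ and vector $b$. By (5), $b=-M\,\mathbb{E}_P[\phi]$, which gives (3).

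Suppose $\beta^\top M=0$. By (3), the polynomial $g=\beta^\top\phi$ satisfies $\mathcal{A}g=0$. Applying (5) to $g^2$ and using the product rule,

$$
0=\mathbb{E}_P\big[\mathcal{A}(g^2)\big]=\mathbb{E}_P\big[2g\,\mathcal{A}g+2\|\nabla g\|^2\big]=2\,\mathbb{E}_P\big[\|\nabla g\|^2\big].
$$

Since $p>0$, the polynomial $g$ is constant, and so $\beta=0$. Thus $M$ is invertible.

By (3), $\mathcal{A}\phi$ is therefore $Q$-integrable with mean zero if and only if $\phi-\mathbb{E}_P[\phi]$ is. ∎

## Appendix B: Proof of Proposition 2

The proof follows Appendix A, with $\sqrt{1+g^2}$ in place of $g^2$ to accommodate the tails.

*Proof.* Let $f$ be smooth with $\|\nabla f(x)\|=O(\|x\|^{r-1})$ at infinity. Since $pw=O(\|x\|^{2-\nu-d})$, the divergence theorem gives

$$
\int_{\|x\|\leq R}p\,\mathcal{A}_w f\,dx=O\big(R^{d-1}\,R^{2-\nu-d}\,R^{r-1}\big)=O(R^{r-\nu})\longrightarrow 0\qquad(R\to\infty).
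$$

By dominated or monotone convergence, it follows that for such $f$,

$$
\mathbb{E}_P[\mathcal{A}_w f]=0\quad\text{whenever }\mathcal{A}_w f\text{ is }P\text{-integrable or non-negative.} \tag{6}
$$

Because $w$ is quadratic, (4) shows that $\mathcal{A}_w$ does not raise degree. Because $\nu>r$, polynomials of degree at most $r$ are $P$-integrable. So (6) applies to the entries of $\phi$, and as in Appendix A,

$$
\mathcal{A}_w\phi=M_w\big(\phi-\mathbb{E}_P[\phi]\big)
$$

for some $J\times J$ matrix $M_w$.

Suppose $\beta^\top M_w=0$, so that $g=\beta^\top\phi$ satisfies $\mathcal{A}_w g=0$. Put $f=\sqrt{1+g^2}$. Then $\|\nabla f\|\leq\|\nabla g\|=O(\|x\|^{r-1})$, and the chain rule gives

$$
\mathcal{A}_w f=\frac{g\,\mathcal{A}_w g}{(1+g^2)^{1/2}}+\frac{w\,\|\nabla g\|^2}{(1+g^2)^{3/2}}=\frac{w\,\|\nabla g\|^2}{(1+g^2)^{3/2}}\geq 0.
$$

By (6), this continuous non-negative function has mean zero under $P$. Since $p$ and $w$ are positive, $g$ is constant and $\beta=0$. Thus $M_w$ is invertible, and $\mathcal{A}_w\phi$ is $Q$-integrable with mean zero if and only if $\phi-\mathbb{E}_P[\phi]$ is. ∎
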